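\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\title{\bf The Price of Short Episodes in Latent MABs}
\author{Claude}
\date{Autonomous unpublished manuscript}

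\begin{document}
\maketitle

\begin{abstract}
We study latent multi-armed bandits with $M$ hidden contexts and $A$ actions, where training episodes last $L$ steps and the learned policy must be near-optimal over $H\ge L$ steps. We show that the ratio $r=H/L$ is, up to logarithms, the exponent of the sample complexity. With a constant number of reward values, $\tilde O(A)\,(MH/\epsilon)^{O(r\log^4 2r)}$ episodes suffice, and $M^{\Omega(r/\log r)}$ are necessary. The upper bound holds for all $L$ down to within a polylogarithmic factor in $r$ of the length at which learning becomes impossible. It assumes nothing about separation, rank, mixing weights or small reward probabilities. In particular, episodes of any constant fraction of the horizon give polynomial sample complexity. The main tool is a reverse data processing inequality for adaptive experiments: two latent models that nearly agree under all short policies nearly agree under all long ones. We also prove versions of this inequality that are independent of the sizes of the action and observation spaces.
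\end{abstract}

\section{Introduction}

A system that personalizes its behavior often learns from short sessions and is then asked to serve long ones. A website may be able to experiment on each visitor for only a few clicks, while its returning users stay for much longer. A clinical study follows patients for months, and its conclusions guide years of treatment. The best long-run policy may spend many steps separating user types that no training session was long enough to tell apart. It is not clear that a larger number of short sessions can make up for this.

We examine the question in the Latent Multi-Armed Bandit (LMAB) of Kwon, Efroni, Caramanis and Mannor \cite{kwon2022}. Each episode takes place in one of $M$ unknown bandit environments, drawn at random and never revealed. The benchmark is the best history-dependent policy for $H$ steps. Those authors gave an algorithm that needs $\poly(A)+\poly(M,H)^{\min(M,H)}$ episodes. They conjectured that exponential dependence on $M$ cannot be avoided, and asked for the minimax exponent.

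Their algorithm has a notable feature: however large $H$ is, it uses only the first $2M-1$ steps of each episode. So it already learns a long-horizon policy from short episodes, with an exponent linear in $M$. This suggests treating the training length $L$ as a separate parameter and asking: {\it how many episodes of length $L$ are needed to learn a near-optimal policy for horizon $H$?}

\subsection{Our Results and Contributions}

Write $r=H/L$. For a constant number of reward values, as assumed in \cite{kwon2022}, we determine the worst-case exponent up to a polylogarithmic factor in $r$.
\begin{enumerate}
\item {\bf Upper bound} (Theorem \ref{thm:upper}). An $\epsilon$-optimal policy for any LMAB can be learned from
\[
\tilde O(A)\cdot (MH/\epsilon)^{O(r\log^4 2r)}
\]
episodes, provided that $L^2\gtrsim H\log(MH/\epsilon)\log^4(2r)$.
\item {\bf Lower bound} (Theorem \ref{thm:lower}). For large $r$ and $M$, one needs $M^{\Omega(r/\log r)}$ episodes, even for Bernoulli rewards and constant error per step. If $L^2\lesssim H\log M/\log r$, no number of episodes is enough.
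\item {\bf Arbitrary observation spaces} (Theorem \ref{thm:extra}). If the number $Z$ of observations is unrestricted, the exponent is still $O(r^3)$, and also at most $r\cdot\mathrm{polylog}(MH/\epsilon)$. The sample complexity then depends polynomially on $Z$.
\end{enumerate}
So shortening episodes by a constant factor costs only a polynomial number of samples, and the degree of that polynomial must grow almost linearly with the factor. The case $L=H\gtrsim\log(MH/\epsilon)$ lies in the original setting of \cite{kwon2022}. There the bound is polynomial in all parameters, contrary to the conjecture. All our results concern samples. We make no claim about running time.

\subsection{Related Work}

\paragraph{Latent bandits and latent MDPs} Without separation, the upper bounds of \cite{kwon2022} for LMABs, of \cite{kwon2023} for reward-mixing MDPs, and of \cite{kwon2024} for latent MDPs have exponent of order $M$ at long horizons. Superpolynomial lower bounds hold for the last two models \cite{kwon2021,kwon2023}. Under separation, Chen et al.\ \cite{chen2024} find the horizon needed for efficient learning of latent MDPs. These works use the same horizon for training and evaluation.

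\paragraph{Learning the prior} A policy is near-optimal at long horizons if it is computed from a sufficiently accurate prior \cite{kwon2022}; see \cite{simchowitz2021} for related sensitivity bounds. However, recovering a mixture of $M$ coins takes $2M-1$ tosses per coin and exponentially many coins \cite{rabani2014}. For general priors, $L$ tosses give Wasserstein accuracy of order $1/L$ \cite{tian2017}. We never recover the prior. We compare the laws of trajectories at the two horizons directly.

\paragraph{Population recovery} The closest earlier results concern recovering a distribution over binary strings from erased copies. For a small retention probability $1/r$, the sample complexity is $(1/\epsilon)^{\Theta(r)}$, by complex-analytic arguments \cite{moitra2013,polyanskiy2017,de2017}. In our terms this corresponds to deterministic rewards and a fixed action sequence. For strings corrupted by noise of one known rate, Lovett and Zhang \cite{lovett2015} and De, Saks and Tang \cite{de2016} filter out the components far from a reference and treat the rest by low-degree polynomials. We borrow both this division and the use of analytic continuation. In our setting the components are arbitrary distributions, the actions are adaptive, and the filter must itself be built from short episodes.

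\paragraph{Other techniques} Our exponent has the same shape as the trade-off between degree and weight for approximating the OR function \cite{servedio2012,huang2022}. We use the Chebyshev approximation of monomials \cite{newman1976,sachdeva2014}, barycentric spanners \cite{awerbuch2008}, and a real-valued variant of the probabilistic polynomial for OR \cite{aspnes1994}. The fitting procedure adapts counterexample-driven learning of automata \cite{angluin1987,beimel2000}. It checks linear relations through their squares, as in flat extensions of moment matrices \cite{curto1996}. The lower bound uses coset coding \cite{ozarow1984}.

\section{Preliminaries}

\subsection{Problem Setup}

Let $\mA$ be a set of $A$ actions, and let $\mZ\subset[-1,1]$ be a set of $Z\ge2$ reward values. A \emph{context} $\mu$ assigns to each action $a$ a distribution $\mu(a,\cdot)$ on $\mZ$.

\begin{definition}[LMAB, \cite{kwon2022}]
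An LMAB $\mB$ consists of contexts $\mu_1,\dots,\mu_M$ and a probability vector $(w_m)_{m=1}^M$. An episode starts by drawing a hidden index $m\sim w$. Each pull of an action $a$ in that episode returns an independent sample from $\mu_m(a,\cdot)$.
\end{definition}

The learner knows $M,\mA,\mZ$ and $H$. It runs training episodes of length $L\le H$, choosing actions adaptively both within and across episodes. It then outputs a history-dependent policy $\pi$ for $H$ steps. Let $V(\pi)$ be the expected total reward of $\pi$ over $H$ steps, and let $V^\star=\max_\pi V(\pi)$. The policy is \emph{$\epsilon$-optimal} if $V(\pi)\ge V^\star-\epsilon$.

For two LMABs, let $\TV_h(\mB,\mB')$ be the largest total variation distance between their trajectory laws under a common $h$-step policy. The values of any policy in the two models differ by at most $2H\cdot\TV_H(\mB,\mB')$.

\subsection{Tests}

A \emph{test of length $h$} is a randomized adaptive procedure that makes at most $h$ pulls in one episode and outputs a number in $[-1,1]$. We write $f(\mu)$ for the mean output of a test $f$ in context $\mu$. For any function $f$ of the context, let $\mB[f]=\sum_m w_mf(\mu_m)$. Then
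\[
2\,\TV_h(\mB,\mB')=\max_{f\text{ of length }h}\big|\mB[f]-\mB'[f]\big|,
\]
and the maximum is attained by a decision tree of depth $h$. Running two tests in the same episode and multiplying the outputs gives a test with mean $f(\mu)f'(\mu)$. The lengths add.

\subsection{Propagation of Smallness}

We use the two-constants theorem \cite[Section 4.3]{ransford1995}. Let $U\subsetneq\mathbb C$ be a simply connected domain, and let $u:U\to[0,1]$ be continuous with $\log u$ subharmonic. If $u\le\delta$ on a segment $I\subset U$ of positive length, then $u(\zeta)\le\delta^{\omega}$. Here $\omega>0$ is the harmonic measure of $I$ in $U\setminus I$ seen from $\zeta$. The logarithm of a finite sum of positive powers of moduli of analytic functions is subharmonic. We need two quantitative cases.

\begin{lemma}\label{lem:small}
Let $\delta\in(0,1]$.
\begin{enumerate}[label=(\alph*)]
\item Let $u$ be as above on the sector $\{0<|\zeta|<1/3,\ |\arg\zeta|<\pi/6\}$. If $u\le\delta$ on $(0,\rho]$ with $\rho\le1/8$, then $u\le\delta^{\rho^3}$ on $[1/8,1/4]$.
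\item Let $F$ be a polynomial with $|F|\le1$ on $\{|\zeta|\le3\}$. If $|F|\le\delta$ on $[0,1/R]$ with $R\ge1$, then $|F(1)|\le\delta^{1/\log_2(8R)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $w=(3\zeta)^3$ and $s=2w/(1-w^2)$. This maps the sector onto the right half-plane. It sends $(0,\rho]$ to $(0,t]$ with $t\ge54\rho^3$, and $[1/8,1/4]$ into $[t,2]$. The further map $s\mapsto\sqrt{s^2-t^2}$ shows that the harmonic measure of $(0,t]$ from a real $s\ge t$ is $\frac2\pi\arcsin(t/s)$. For $s\le2$ this is at least $\rho^3$.

(b) Substitute $\zeta=(2+w+1/w)/(4R)$. The unit circle maps to $[0,1/R]$, and the annulus $1\le|w|\le8R$ maps into $|\zeta|\le3$. The point $\zeta=1$ comes from some $w\in[1,4R]$. Apply Hadamard's three-circles theorem.
\end{proof}

\paragraph{Additional notation.} The letters $C,c$ and $O(\cdot)$ refer to absolute positive constants. The \emph{mass} of a linear combination or a polynomial is the sum of the absolute values of its coefficients. A binomial or Poisson variable $X$ with mean at most $\bar x$ satisfies $\Exs e^X\le e^{2\bar x}$, and hence
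\begin{equation}\label{eq:tail}
\Pr(X>2\bar x+y)\le e^{-y}.
\end{equation}

\section{Sample-Complexity of Learning from Short Episodes}

We first fit an LMAB that is accurate for every policy of length about $L/2$. We then show that any such fit is also accurate at horizon $H$. The second step is the main part of the paper.

\subsection{Fitting a Model at a Short Horizon}

There are too many tests to estimate them all. However, their means on the $M$ true contexts span a space of dimension at most $M$. A linear relation among tests that holds on these contexts can be certified by checking that its square has mean near zero, which takes twice the length. Algorithm \ref{alg} grows a list of tests until the certified relations determine the model at horizon $h$. For a node $\tau$ of a decision tree $f$, we write $f_\tau$ for the subtree at $\tau$, viewed as a test.

\begin{algorithm}[t]
\caption{Fitting an LMAB at horizon $h$ to accuracy $\delta$, with failure probability $\eta$}\label{alg}
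Let $\beta=\delta/(10h\sqrt M)$, and let $n$ be the least positive integer with $2^n>(1+n/\beta^2)^M$. Let $\gamma=\beta^2/(2Z^2n)$ and $n_1=\lceil 4h\sqrt n\log(2n/\eta)/\delta\rceil$. Start from the list $\mT=\{1\}$, and repeat at most $n$ times:
\begin{enumerate}[itemsep=1pt]
\item For each action $a$, let $\mT_a=\mT\cup\{\mu\mapsto\mu(a,z)t(\mu):z\in\mZ,\ t\in\mT\}$. Estimate $\mB[tt']$ to accuracy $\gamma$ for all $t,t'\in\mT_a$.
\item Let $\mC$ be the set of LMABs with $M$ contexts that match all these estimates within $\gamma$. If $\mC$ has $\TV_h$-diameter at most $\delta$, return any member.
\item Otherwise choose $\mB_1,\mB_2\in\mC$ and a tree $f$ of depth $h$ with $|\mB_1[f]-\mB_2[f]|>2\delta$.
\item Simulate $n_1$ runs of $f$ in each of $\mB_1$ and $\mB_2$. For every inner node $\tau$ visited, add $f_\tau$ and the subtrees at the children of $\tau$ to $\mT$.
\end{enumerate}
\end{algorithm}

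\begin{proposition}\label{prop:fit}
Let $h\ge1$ and $\delta,\eta\in(0,1)$. Algorithm \ref{alg} uses $A\cdot\poly(M,Z,h,1/\delta)\log^3(2A/\eta)$ episodes of length $2h+2$. With probability at least $1-\eta$, it returns an LMAB $\hat\mB$ with $M$ contexts such that $\TV_h(\mB,\hat\mB)\le\delta$.
\end{proposition}

The proof is in Appendix \ref{app:fit}.

\subsection{From Short Horizons to Long Horizons}

Clearly $\TV_L\le\TV_H$. The next theorem reverses this inequality at the cost of a power. Define
\begin{equation}\label{eq:kappa}
\kappa(r,\ell)=\min\big\{\,r^3,\ \ Zr\log^4(2Zr),\ \ r\,\ell^{C_*}\big\},
\end{equation}
where $C_*$ is a sufficiently large absolute constant.

\begin{theorem}[Reverse data processing]\label{thm:extra}
Let $\mB$ and $\mB'$ be LMABs with at most $M$ contexts each. Let $1\le L\le H$ and $\alpha\in(0,1)$, and put $\ell=\log(4MH/\alpha)$ and $\kappa=\kappa(H/L,\ell)$. If
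\[
L\ge C\kappa\ell\qquad\text{and}\qquad \TV_L(\mB,\mB')\le e^{-C\kappa\ell},
\]
then $\TV_H(\mB,\mB')\le\alpha$.
\end{theorem}

The theorem does not involve $A$, and two of the three terms in \eqref{eq:kappa} do not involve $Z$. It also makes no use of the numerical values in $\mZ$. It therefore applies when an action is an entire policy for an episodic MDP or POMDP and an observation is an entire trajectory. We outline the proof, which is in Appendix \ref{app:extra}.

{\bf Simulating most pulls.} Fix a long policy, and consider the trajectories for which a given context $\mu_o$ is the most likely one. Run the policy, but make each pull for real only with probability $\zeta$, and otherwise simulate it from $\mu_o$. The discrepancy between the two models becomes a polynomial in $\zeta$. It is small for $\zeta\lesssim1/r$, since few pulls are real. We continue it analytically to $\zeta=1$. The region where we can control it has a narrow corner at $0$, and this gives the exponent $r^3$.

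{\bf Damping distant contexts.} The corner is caused by contexts far from $\mu_o$. We suppress them with a factor $e^{-sX}$, where $X$ is comparable to the squared Hellinger distance from $\mu_o$ along the trajectory. The polynomial is then controlled on a whole disc. A second continuation, in $s$, removes the damping. The difficulty is to produce $e^{-sX}$ from short episodes. Outcomes of different probabilities need different constructions. Together they give the exponent $Zr\log^4(2Zr)$.

{\bf Large observation spaces.} When $Z$ is large, we cannot treat outcomes one at a time. We instead detect each distant context by its own one-bit statistic. We then combine these statistics by a polynomial of polylogarithmic degree. This gives the exponent $r\ell^{C_*}$.

\subsection{Main Result}

\begin{theorem}\label{thm:upper}
Let $\epsilon,\eta\in(0,1)$, $\ell=\log(16MH^2/\epsilon)$ and $\kappa=\kappa(H/L,\ell)$. Suppose that $L\ge C\kappa\ell$. There is an algorithm that, for every LMAB with $M$ contexts, returns an $\epsilon$-optimal $H$-step policy with probability at least $1-\eta$. It uses at most
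\[
A\log^3(2A/\eta)\cdot Z^{O(1)}\cdot(2MH/\epsilon)^{O(\kappa)}
\]
episodes of length $L$.
\end{theorem}
\begin{proof}
Let $h=\lfloor L/2\rfloor-1$. Then $h\ge L/4$, since $C$ is large, and so $\kappa(H/h,\ell)=O(\kappa)$. Run Algorithm \ref{alg} with the accuracy $\delta=e^{-O(\kappa\ell)}$ that Theorem \ref{thm:extra} requires for the horizons $h,H$ and $\alpha=\epsilon/(4H)$. This gives $\TV_H(\mB,\hat\mB)\le\epsilon/(4H)$. The value of every policy then differs by at most $\epsilon/2$ between $\mB$ and $\hat\mB$. Return an optimal policy of $\hat\mB$.
\end{proof}

\section{Lower Bound}

The exponent and the condition on $L$ in Theorem \ref{thm:upper} are both nearly optimal. The lower bound applies to learning a policy by any method, whether or not it fits a model.

\begin{theorem}\label{thm:lower}
Suppose that $r=H/L\ge C$ and $\log M\ge C\log r\log H$. Consider LMABs with Bernoulli rewards, at most $M$ contexts and at most $201H$ actions. Suppose an algorithm uses $N$ episodes of length $L$, and returns an $(H/4)$-optimal policy with probability at least $2/3$ on every such instance. Then
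\[
N\ge M^{c\,r/\log r}.
\]
If in addition $L^2\le cH\log M/\log r$, no such algorithm exists.
\end{theorem}

In the hard instances, some arms act as probes, and their means carry a codeword. An episode of length $H$ is long enough to decode it. The decoded message determines which of many other arms pays, through an unknown shift. Short episodes reveal almost nothing about the message, so they cannot teach the shift. The proof is in Appendix \ref{app:lower}.

\section{Conclusion and Future Work}

For LMABs with a constant number of reward values, the worst-case sample complexity of learning an $H$-step policy from $L$-step episodes has exponent $\tilde\Theta(H/L)$. Two questions remain.

\paragraph{The exact exponent} Our bounds are $r/\log r$ and $r\log^4r$. For unrestricted observation spaces, we do not know whether the factor $\ell^{C_*}$ in \eqref{eq:kappa} can be replaced by a power of $\log r$.

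\paragraph{Computation} Algorithm \ref{alg} searches over models and decision trees, and the last step plans in the fitted model. Theorem \ref{thm:extra} applies to any fitted LMAB, so it can be combined with faster fitting methods.

\appendix

\section{Proof of Proposition \ref{prop:fit}}\label{app:fit}

The list always has $|\mT|\le1+2nn_1h(Z+1)$, and $n=O(M\log(2M/\beta))$. Each product $tt'$ is a test of length $2h+2$. By Hoeffding's inequality, the stated number of episodes makes all estimates $\gamma$-accurate with probability at least $1-\eta/2$. Consider a round with accurate estimates. Then $\mB\in\mC$, so a model returned in this round has the required accuracy. It remains to show that the algorithm stops.

\paragraph{A potential.} For a test $t$, let $\vec t=(t(\mu_m))_{m=1}^M$ be its vector of means on the true contexts. For the analysis only, keep a sublist $\mS\subseteq\mT$, initially empty, and put $\Sigma=\beta^2I+\sum_{s\in\mS}\vec s\,\vec s^{\top}$. Call $t$ \emph{covered} if $\vec t^{\,\top}\Sigma^{-1}\vec t\le1$. Whenever a round adds an uncovered test to $\mT$, insert one such test into $\mS$. This at least doubles $\det\Sigma$. Bounding the determinant by the trace gives $\det\Sigma\le(\beta^2+|\mS|)^M$. Hence $|\mS|$ never reaches $n$.

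If $t$ is covered, let $\tilde t=\sum_{s\in\mS}c_ss$ with $c_s=\vec s^{\top}\Sigma^{-1}\vec t$. Then $\vec t=\sum_sc_s\vec s+\beta v$ with $v=\beta\Sigma^{-1}\vec t$, and $\|c\|_2^2+\|v\|_2^2\le1$. So $\tilde t$ has mass at most $\sqrt n$, and it is within $\beta$ of $t$ on every true context.

\paragraph{Progress in a round.} Suppose the round reaches Step 3. Some $\mB'\in\{\mB_1,\mB_2\}$ has $|\mB'[f]-\mB[f]|>\delta$. At a leaf $\tau$ let $\tilde f_\tau=f_\tau$, which is a constant. At a covered inner node define $\tilde f_\tau$ as above, and at an uncovered inner node let $\tilde f_\tau=0$. For an inner node $\tau$ with action $a$, define
\[
\rho_\tau(\mu)=\sum_z\mu(a,z)\tilde f_{\tau z}(\mu)-\tilde f_\tau(\mu).
\]
Always $|\rho_\tau|\le2\sqrt n$. Also, $\rho_\tau$ is a combination of members of $\mT_a$ with mass at most $2Z\sqrt n$.

Call $\tau$ \emph{good} if it and all its inner children are covered. In that case $|\rho_\tau|\le2\beta$ on the true contexts. Since $\mB$ and $\mB'$ agree within $2\gamma$ on the estimated products,
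\[
\mB'[\rho_\tau^2]\le4\beta^2+8Z^2n\gamma\le9\beta^2.
\]
So $w'_m|\rho_\tau(\mu'_m)|\le3\beta\sqrt{w'_m}$ for every good $\tau$ and every context $\mu_m'$ of $\mB'$.

Let $p$ be the probability that a run of $f$ in $\mB'$ visits an inner node that is not good. By telescoping, $f(\mu)-\tilde f_{\rm root}(\mu)$ is the expected sum of $\rho_\tau(\mu)$ over the inner nodes visited in context $\mu$. Therefore
\[
\big|\mB'[f]-\mB'[\tilde f_{\rm root}]\big|\le3h\sqrt M\beta+2h\sqrt n\,p.
\]
If the root is uncovered, then $p=1$. Otherwise $|\mB'[\tilde f_{\rm root}]-\mB[f]|\le2\gamma\sqrt n+\beta\le2\beta$, so $\delta<5h\sqrt M\beta+2h\sqrt n\,p$. In both cases $p\ge\delta/(4h\sqrt n)$.

Step 4 therefore adds an uncovered test, except with probability $\eta/(2n)$. Since $|\mS|$ cannot reach $n$, a union bound shows that the algorithm returns a correct model within $n$ rounds with probability at least $1-\eta$. \qed

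\section{Proof of Theorem \ref{thm:extra}}\label{app:extra}

We prove the theorem separately for each of the three terms in \eqref{eq:kappa}.

\subsection{Setup}

List the contexts of both models as $\mu_1,\dots,\mu_K$ with $K=2M$, and let $\lambda=\frac12(w,-w')$. Then $\|\lambda\|_1=1$ and $\log K\le\ell$. Let $\mF_h\subset\mathbb R^K$ be the set of mean vectors of tests of length at most $h$ on these contexts. It is convex and symmetric, and $\TV_h=\max_{f\in\mF_h}\langle\lambda,f\rangle$. Products and functions of vectors are taken coordinatewise. The tests below may depend on all $K$ contexts, since they are used only in the analysis.

Fix a deterministic $H$-step policy attaining $\TV_H$. Let $P_m(\tau)$ be the probability of its trajectory $\tau=(a_t,z_t)_{t\le H}$ in context $m$. Partition the trajectories into sets $\Omega_1,\dots,\Omega_K$ so that $P_o=\max_mP_m$ on $\Omega_o$. Let $g(\tau)$ be the sign of $\sum_m\lambda_mP_m(\tau)$. Then
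\[
\TV_H=\sum_{o=1}^K\mE_o,\qquad \mE_o=\sum_{\tau\in\Omega_o}g(\tau)\sum_m\lambda_mP_m(\tau).
\]
Since $2Ke^{-\ell}\le\alpha$, it suffices to fix $o$ and prove that $\mE_o\le2e^{-\ell}$. For $\zeta\in\mathbb C$, define
\[
P_m^\zeta(\tau)=\prod_{t=1}^H\Big(\mu_o(a_t,z_t)+\zeta\big(\mu_m(a_t,z_t)-\mu_o(a_t,z_t)\big)\Big).
\]
For $\zeta\in[0,1]$, we can sample from $P_m^\zeta$ in context $m$ using $\mathrm{Bin}(H,\zeta)$ pulls. Each step is real with probability $\zeta$ and is otherwise simulated from $\mu_o$.

Each $a_t$ is determined by the past. So a sum over $\tau$ of a product of nonnegative one-step factors is at most $1$ whenever each factor sums over $z_t$ to at most $1$. We use this fact repeatedly.

\subsection{The Bound $r^3$}

Let $\theta(y)=\frac12+\frac y2+\frac{y^2}{16}$, which is increasing for $y\ge-4$. Let
\[
U=\big\{\zeta:\ 0<\re\zeta<4-2\sqrt2,\quad(\im\zeta/\re\zeta)^2<\theta(-\re\zeta)\big\}.
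\]
This domain contains $1$ and the sector of Lemma \ref{lem:small}(a). For $\zeta\in U$ and $x,q\ge0$,
\begin{equation}\label{eq:petal}
\sqrt{q\,|q+\zeta(x-q)|}\le q+\tfrac12\re\zeta\,(x-q).
\end{equation}
This is clear for $q=0$. For $q>0$, put $y=\re\zeta\,(x-q)/q\ge-\re\zeta>-2$. Then \eqref{eq:petal} says that $(1+y)^2+(\im\zeta/\re\zeta)^2y^2\le(1+y/2)^4$. This follows from the identity $(1+y/2)^4-(1+y)^2=y^2\theta(y)$.

With $x=\mu_m(a,z)$ and $q=\mu_o(a,z)$, the right side of \eqref{eq:petal} sums over $z$ to $1$. Hence $\sum_\tau(P_o|P_m^\zeta|)^{1/2}\le1$. It follows that
\[
u(\zeta)=K^{-1/2}\sum_\tau P_o(\tau)^{1/2}\Big|\sum_m\lambda_mP_m^\zeta(\tau)\Big|^{1/2}
\]
satisfies $u\le K^{-1/2}\sum_m|\lambda_m|^{1/2}\le1$ on $U$. Moreover, $\log u$ is subharmonic.

For $0<\zeta\le1/(8r)$, sampling from $P_m^\zeta$ takes more than $L$ pulls with probability at most $e^{-L/2}$, by \eqref{eq:tail}. The Cauchy--Schwarz inequality then gives
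\[
u(\zeta)^2\le\sum_\tau\Big|\sum_m\lambda_mP_m^\zeta(\tau)\Big|\le\TV_L+e^{-L/2}.
\]
Apply Lemma \ref{lem:small}(a), and then the two-constants theorem in $U$ with $I=[1/8,1/4]$. This yields $u(1)\le(\TV_L+e^{-L/2})^{c/r^3}$. On $\Omega_o$ we have $|\sum_m\lambda_mP_m|\le P_o$, so $\mE_o\le\sqrt K\,u(1)$. Under the hypotheses with $\kappa=r^3$, this is at most $e^{-\ell}$. \qed

\subsection{Damping with Short Tests}

Call $v\in\mathbb R^K$ \emph{$(h,W,\xi)$-estimable} if $\|v-Wf\|_\infty\le\xi$ for some $f\in\mF_h$. We call $h$, $W\ge1$ and $\xi$ the length, weight and error. Each of them may be increased. Two rules follow from the definition.
\begin{itemize}
\item A combination with mass at most $B\ge1$ of $(h,W,\xi)$-estimable vectors is $(h,BW,B\xi)$-estimable.
\item A product of at most $J$ such vectors in $[-1,1]^K$ is $(Jh,W^J,2J\xi)$-estimable, if $J\xi\le1$.
\end{itemize}
A \emph{coin} is a test of length one with output in $\{0,1\}$. We identify it with its mean vector.

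\begin{lemma}\label{lem:exp}
Let $t\in(0,1]$ and $\Gamma\ge1$. There is a finite combination of the functions $e^{-sy}$, $s\in[0,t]$, that has mass at most $e^{10\Gamma/t}$ and is within $e^{-\Gamma}$ of $e^{-y}$ for all $y\ge0$.
\end{lemma}
\begin{proof}
Let $k=\lceil8\Gamma/t\rceil$ and $n=\lceil k/t\rceil$. Let $S$ be a sum of $n$ independent random signs, and let $\mathsf T_j$ be the Chebyshev polynomials. Then $x^n=\Exs\,\mathsf T_{|S|}(x)$. Dropping the terms with $|S|>k$ changes the value on $[0,1]$ by at most $2e^{-k^2/2n}\le2e^{-kt/4}\le e^{-\Gamma}$. The remaining polynomial has degree at most $k$ and mass at most $3^k\le e^{10\Gamma/t}$. Substitute $x=e^{-y/n}$.
\end{proof}

A \emph{linear exponential of rate $T$} is a vector $\exp(-\sum_in_ix_i)$, where the $x_i$ are coins, $n_i\ge0$ and $\sum_in_i\le T$. Under multiplication, rates add.

\begin{lemma}\label{lem:lin}
For $t\in(0,1]$ and $\Gamma\ge1$, a linear exponential of rate $T$ is $(2tT+11\Gamma/t,\ e^{10\Gamma/t},\ 2e^{-\Gamma})$-estimable.
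\end{lemma}
\begin{proof}
For $s\le t$, toss each coin $i$ a $\mathrm{Poisson}(sn_i)$ number of times. The probability of no success is $\exp(-s\sum_in_ix_i)$. By \eqref{eq:tail}, aborting when more than $2tT+11\Gamma/t$ tosses are needed changes this by at most $e^{-11\Gamma/t}$. Combine these tests using Lemma \ref{lem:exp}.
\end{proof}

The next lemma uses the bound on the number of contexts. Its weight does not grow with the number of factors.

\begin{lemma}\label{lem:square}
Let $\phi_1,\dots,\phi_n$ be the mean vectors of tests whose lengths sum to $h$. Then $\prod_j(1-\phi_j^2)\in K^2\mF_{2h}$.
\end{lemma}
\begin{proof}
Run the tests in turn, and round each output to $\pm1$ without bias. A sign pattern $\sigma$ occurs with probability $2^{-n}v_\sigma$, where $v_\sigma=\prod_j(1+\sigma_j\phi_j)$. So the compact set
\[
\mathcal G=\Big\{2^{-n}\sum_\sigma c_\sigma v_\sigma:\ |c_\sigma|\le1\Big\}
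\]
lies in $\mF_h$. Choose elements of $\mathcal G$ that form a basis of its span with maximal volume. By Cramer's rule, the coordinate functionals $\beta_l$ of this basis satisfy $|\beta_l|\le1$ on $\mathcal G$. There are at most $K$ of them.

Taking $c_\sigma=\operatorname{sign}\beta_l(v_\sigma)$ shows that $2^{-n}\sum_\sigma|\beta_l(v_\sigma)|\le1$. Hence $B_\sigma=\sum_l|\beta_l(v_\sigma)|$ has average at most $K$. Some $\sigma$ therefore has $B_\sigma+B_{-\sigma}\le2K$, and so $B_\sigma B_{-\sigma}\le K^2$. Finally, $v_{\pm\sigma}\in B_{\pm\sigma}\mF_h$ and $v_\sigma v_{-\sigma}=\prod_j(1-\phi_j^2)$.
\end{proof}

\paragraph{A surrogate for Hellinger distance.} For $x,q\in[0,1]$, let $\psi(x,q)=(\sqrt x-\sqrt q)^2$. For $q>0$ and $\Delta=x/q-1$,
\begin{equation}\label{eq:psi}
\psi(x,q)\le q\min(\Delta^2,|\Delta|)\le6\,\psi(x,q).
\end{equation}
Put $k_q=\lceil1/q\rceil$ and $\phi(x,q)=(1-x/2)^{k_q}-(1-q/2)^{k_q}$. If $x$ is a coin, then $\phi(x,q)\in\mF_{k_q}$. Indeed, toss the coin $k_q$ times, keep each success with probability $1/2$, and output the indicator that none is kept minus $(1-q/2)^{k_q}$.

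The function $\phi$ decreases in $x$, with slope at most $1/q$ in absolute value. For $x\le2q$ the absolute slope is at least $e^{-2}/(2q)$. Hence, with $c_0=1/(4e^4)$,
\begin{equation}\label{eq:phi}
c_0\min(1,\Delta^2)\le\phi(x,q)^2\le\min(1,\Delta^2).
\end{equation}
Given $T,\Gamma\ge1$ and a power of two $R\ge2$, define
\[
\chi(x,q)=\begin{cases}
x, & q\le\Gamma/T \quad\text{(rare)},\\
x-2q+qe^{1-x/q}, & \Gamma/T<q\le R^2\Gamma/T\quad\text{(intermediate)},\\
(x+q)\,\phi(x,q)^2, & q>R^2\Gamma/T\quad\text{(frequent)}.
\end{cases}
\]
The second expression equals $q(\Delta-1+e^{-\Delta})$. It and the third are both within constant factors of $q\min(\Delta^2,|\Delta|)$. Also $\psi\le x+q$ and $x\le2\psi+2q$. So $\chi\ge0$, and there is an absolute constant $C_1\ge1$ such that
\begin{equation}\label{eq:comp}
\psi\le C_1(\chi+\Gamma/T),\qquad \chi\le C_1(\psi+\Gamma/T).
\end{equation}

\begin{proposition}\label{prop:damp}
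Let $x_i$ be coins, $q_i\in[0,1]$ and $n_i\ge0$, with $\sum_in_i\le T$. Suppose that $\Gamma\ge\max(\log K,10\log R)$. Then $\exp(-\sum_in_i\chi(x_i,q_i))$ is estimable with
\[
\text{length }O\big((T/R+R\Gamma)\log R\big),\qquad\text{weight }e^{O(R\Gamma\log R)},\qquad\text{error }e^{-\Gamma/2}.
\]
\end{proposition}
\begin{proof}
Split the indices into $J=2+2\log_2R$ groups. These are the rare indices, the frequent indices, and for $1\le j\le2\log_2R$ the indices with $2^{j-1}<q_iT/\Gamma\le2^j$. Fix a group, restrict all sums to it, and let $D=\sum_in_i\chi(x_i,q_i)$. We show that $e^{-D}$ is
\begin{equation}\label{eq:group}
\big(O(T/R+R\Gamma),\ e^{O(R\Gamma)},\ 4e^{-\Gamma}\big)\text{-estimable}.
\end{equation}
The product rule then finishes the proof, because $8J\le16R\le e^{\Gamma/2}$.

\smallskip\noindent{\it The rare group.} Apply Lemma \ref{lem:lin} with $t=1/R$.

\smallskip\noindent{\it Intermediate group $j$.} We shorten the tests in two stages. Let $t=2^{-j/2}\in[1/R,1]$ and $B=\Gamma/t$. Then $t\sum_in_iq_i\le B$ and $1/q_i\le2tT/B$. For $s\in[0,t]$,
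\[
e^{-sD}=e^{2s\sum_in_iq_i}\cdot e^{-s\sum_in_ix_i}\cdot e^{-G},\qquad G=es\sum_in_iq_i\,e^{-x_i/q_i}.
\]
The first factor is a constant, at most $e^{2B}$. The vector $G$ is a nonnegative combination, with mass at most $eB$, of linear exponentials of rate $2tT/B$.

Replace $e^{-G}$ by its Taylor polynomial of degree $\lfloor21B\rfloor$. The error is at most $(e^2B/l)^l\le e^{-21B}$, where $l=\lfloor21B\rfloor+1$. So $e^{-sD}$ is within $e^{-19B}$ of a combination, with mass at most $e^{5B}$, of linear exponentials of rate $43tT$. By Lemma \ref{lem:exp}, $e^{-D}$ is within $e^{-\Gamma}+e^{-9B}$ of such a combination with mass at most $e^{15B}$.

Now apply Lemma \ref{lem:lin} to each of these exponentials, with $1/(tR)$ in place of $t$ and $16B$ in place of $\Gamma$. Each is $(86T/R+176R\Gamma,\ e^{160R\Gamma},\ 2e^{-16B})$-estimable. Since $\Gamma\le B\le R\Gamma$, this gives \eqref{eq:group}.

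\smallskip\noindent{\it The frequent group.} Write $\phi_i=\phi(x_i,q_i)$ and $k_i=k_{q_i}$. Then $k_i\le2/q_i\le b$, where $b=2T/(R^2\Gamma)$. Let $s\in[0,1/R]$. Toss coin $i$ a $\mathrm{Poisson}(sn_i)$ number of times, count the successes, and add an independent $\mathrm{Poisson}(sn_iq_i)$ variable. In each context the resulting counts $N_i$ are independent and Poisson, with means $sn_i(x_i+q_i)$. Therefore
\[
e^{-sD}=\Exs[v_N],\qquad v_N=\prod_i(1-\phi_i^2)^{N_i}.
\]
Let $Y=\sum_ik_iN_i$. By Lemma \ref{lem:square}, for each value of $N$ we have $v_N=K^2f_N$ for some $f_N\in\mF_{2Y}$.

Our test generates $N$ and then runs $f_N$. It aborts with output $0$ if generating $N$ takes more than $2T/R+11R\Gamma$ pulls, or if $Y>C_2T/R$. Its length is $O(T/R+R\Gamma)$, and $K^2$ times its mean is $\Exs[v_N;\text{no abort}]$. By \eqref{eq:tail}, the first kind of abort costs at most $e^{-11R\Gamma}$. For the second kind, compute
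\[
\Exs\big[v_Ne^{c_0Y/b}\big]=\exp\Big(s\sum_in_i\,(x_i+q_i)\big((1-\phi_i^2)e^{c_0k_i/b}-1\big)\Big).
\]
If $x_i\ge2q_i$, then $\phi_i^2\ge c_0$ by \eqref{eq:phi}, and the $i$th summand is nonpositive. Otherwise it is at most $n_i\cdot3q_i\cdot2c_0k_i/b\le12c_0n_i/b$. Since $T/(Rb)=R\Gamma/2$,
\[
\Exs[v_N;\ Y>C_2T/R]\le\exp\big(-c_0(C_2-12)R\Gamma/2\big)\le e^{-11R\Gamma}
\]
for a large constant $C_2$. So $e^{-sD}$ is $(O(T/R+R\Gamma),K^2,2e^{-11R\Gamma})$-estimable. Lemma \ref{lem:exp} with $t=1/R$ gives \eqref{eq:group}.
\end{proof}

\subsection{The Bound $Zr\log^4(2Zr)$}

Let $\Psi_m(\tau)=\sum_{t\le H}\sum_z\psi(\mu_m(a_t,z),\mu_o(a_t,z))$. The next lemma serves both remaining bounds.

\begin{lemma}\label{lem:three}
For every $m$, we have
\begin{align}
\sum_{\tau\in\Omega_o}P_m(\tau)\,e^{\Psi_m(\tau)/2}&\le1,\label{eq:h1}\\
\sum_\tau|P_m^\zeta(\tau)|\,e^{-36\Psi_m(\tau)}&\le1\qquad\text{for }|\zeta|\le3.\label{eq:h2}
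\end{align}
Suppose further that for each $\tau$ the vector $v(\tau)\in[-B,B]^K$ is $(h,W,\xi)$-estimable. Let $R,\Gamma\ge1$ satisfy $2H/R+\Gamma+h\le L$. Then for $\zeta\in[0,1/R]$,
\begin{equation}\label{eq:h3}
\Big|\sum_{\tau\in\Omega_o}g(\tau)\sum_m\lambda_mP_m^\zeta(\tau)\,v_m(\tau)\Big|\le W\cdot\TV_L+\xi+Be^{-\Gamma}.
\end{equation}
\end{lemma}
\begin{proof}
Write $x=\mu_m(a,z)$ and $q=\mu_o(a,z)$. On $\Omega_o$ we have $P_m\le\sqrt{P_mP_o}$. Also $\sum_z\sqrt{xq}=1-\frac12\sum_z\psi\le\exp(-\frac12\sum_z\psi)$. This gives \eqref{eq:h1}.

Every complex $w$ satisfies $|1+w|\le1+\re w+\min(|w|^2/2,\,2|w|)$. Together with \eqref{eq:psi}, this gives
\[
|q+\zeta(x-q)|\le q+\re\zeta\,(x-q)+36\,\psi(x,q),
\]
which also holds when $q=0$. The right side sums over $z$ to at most $\exp(36\sum_z\psi)$. This gives \eqref{eq:h2}.

For \eqref{eq:h3}, sample $\tau$ from $P_m^\zeta$, and abort if this takes more than $2H/R+\Gamma$ pulls. By \eqref{eq:tail}, aborting changes the sum by at most $Be^{-\Gamma}$. If $\tau\in\Omega_o$, run the test for $v(\tau)$ and multiply its output by $g(\tau)$. Otherwise output $0$. This is a test of length at most $L$. Replacing $v(\tau)$ by $W$ times the mean of its test costs at most $\xi$.
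\end{proof}

Let $R\ge2$ be a power of two, to be chosen. For a large constant $C_3$, put
\[
s_0=36C_1,\qquad\Gamma=C_3\,\ell\log R,\qquad T=2s_0ZH\,\Gamma/\ell.
\]
With these parameters, let $X_m(\tau)=\sum_{t\le H}\sum_z\chi(\mu_m(a_t,z),\mu_o(a_t,z))$. By \eqref{eq:comp},
\begin{equation}\label{eq:X}
\Psi_m\le C_1(X_m+\ell),\qquad 0\le X_m\le C_1(\Psi_m+\ell).
\end{equation}
Define
\[
F(\zeta,s)=\sum_{\tau\in\Omega_o}g(\tau)\sum_m\lambda_mP_m^\zeta(\tau)\,e^{-sX_m(\tau)},
\]
so that $F(1,0)=\mE_o$.

\paragraph{Step 1. Small $\zeta$.} Let $s\in[s_0,2s_0]$. Since $sZH\le T$, Proposition \ref{prop:damp} applies to $e^{-sX(\tau)}$. The total length needed in \eqref{eq:h3} is $O((ZH/R+R\ell)\log^2R)$, and $\log W=O(R\ell\log^2R)$.

Take $R$ to be a large constant times $Zr\log^2(2Zr)$, rounded up to a power of two. The first term of the length is then at most $L/2$. Also $R\log^2R=O(\kappa)$ for $\kappa=Zr\log^4(2Zr)$. The hypotheses of the theorem now ensure that the total length is at most $L$ and that $W\cdot\TV_L\le e^{-\Gamma}$. By \eqref{eq:h3}, $|F(\zeta,s)|\le3e^{-\Gamma/2}$ for $\zeta\in[0,1/R]$.

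\paragraph{Step 2. Continuation to $\zeta=1$.} For the same $s$, \eqref{eq:X} gives $e^{-sX_m}\le e^{s_0\ell}e^{-36\Psi_m}$. By \eqref{eq:h2}, $|F(\zeta,s)|\le e^{s_0\ell}$ for $|\zeta|\le3$. Since $\log_2(8R)\le6\log R$, Lemma \ref{lem:small}(b) gives
\[
|F(1,s)|\le3e^{(s_0-C_3/12)\ell}\qquad\text{for }s\in[s_0,2s_0].
\]

\paragraph{Step 3. Continuation to $s=0$.} On the half-plane $\re s>-1/(2C_1)$, \eqref{eq:X} gives $|e^{-sX_m}|\le e^{\ell/2}e^{\Psi_m/2}$. By \eqref{eq:h1}, $|F(1,s)|\le e^{\ell/2}$ there. The two-constants theorem gives
\[
\mE_o=F(1,0)\le e^{\ell/2}\big(3e^{(s_0-C_3/12)\ell}\big)^{\omega},
\]
where $\omega>0$ depends only on $C_1$. This is at most $e^{-\ell}$ when $C_3$ is large enough. \qed

\subsection{The Bound $r\ell^{C_*}$}

\begin{lemma}\label{lem:bit}
Fix $\tau$. For each context $i$ there is a coin $y_i$ such that $H\psi(y_i(m),y_i(o))\le\Psi_m(\tau)$ for all $m$, and
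\[
\Psi_i(\tau)\le2+C\log(2H)\cdot H\psi(y_i(i),y_i(o)).
\]
\end{lemma}
\begin{proof}
With one pull we can sample a pair $(t,z)$ from $\bar\mu_m(t,z)=\mu_m(a_t,z)/H$. Note that $\Psi_m=H\sum_{t,z}\psi(\bar\mu_m,\bar\mu_o)$. The coin reports whether the pair lies in a set $E$. The first inequality holds for every $E$, by the triangle inequality in $\ell_2$.

To choose $E$, write $x=\bar\mu_i$ and $q=\bar\mu_o$. Let $\theta=(x-q)/(x+q)$ where $x+q>0$. We have $\psi\le\theta^2(x+q)\le2\psi$. The pairs with $\theta^2\le1/H$ contribute at most $2/H$ to $\sum\psi$. The other pairs fall into $O(\log 2H)$ classes. On each class, $\theta$ has constant sign and $\theta_0\le|\theta|\le2\theta_0$ for some $\theta_0$.

A class $E$ with $p=x(E)+q(E)$ contributes at most $4\theta_0^2p$ to $\sum\psi$, while $\psi(x(E),q(E))\ge\theta_0^2p/2$. Take the class with the largest contribution, or $E=\emptyset$ if there is none.
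\end{proof}

\begin{lemma}\label{lem:or}
Let $p_1,\dots,p_K\in[0,1]^K$ and $\Gamma\ge1$. Put $k=\lceil\log_2K\rceil+1$ and $\Gamma_0=16k^3\log K$. There is a polynomial $Q$, with degree and logarithm of mass at most $(k\Gamma)^{O(1)}$, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $|Q|\le e^{\Gamma_0}$ on $[0,1]^K$;
\item $|Q-1|\le e^{-\Gamma}$ on $[0,1/3]^K$;
\item $|Q(p_m)|\le e^{-\Gamma}$ for every $m$ with $\|p_m\|_\infty\ge2/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D=16k^3$, $\xi=e^{-\Gamma}/(2DK^D)$ and $n=\lceil18k^2\log(1/\xi)\rceil$. Let $\theta_l=\frac13+\frac l{3k}$ for $0\le l\le k$. For $1\le l\le k$, put
\[
b_l(x)=\Pr\big(\mathrm{Bin}(n,x)\ge n(\theta_{l-1}+\theta_l)/2\big).
\]
This polynomial has degree at most $n$ and mass at most $3^n$, and it maps $[0,1]$ into itself. By Hoeffding's inequality, it is at most $\xi$ on $[0,\theta_{l-1}]$ and at least $1-\xi$ on $[\theta_l,1]$.

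For each $(l,j)\in[k]^2$, draw $16k$ independent sets $S\subseteq[K]$, including each element with probability $2^{-j}$. Let $Q(x)$ be the product of the $D$ resulting factors $1-\sum_{i\in S}b_l(x_i)$. Each factor is bounded by $K$ on the cube, and is within $K\xi$ of $1$ on $[0,1/3]^K$. This gives (i) and (ii). The degree is at most $Dn$, and the mass is at most $(1+K3^n)^D$.

Suppose that $\|p_m\|_\infty\ge2/3$. Let $N_l$ count the coordinates of $p_m$ that are at least $\theta_l$. Since $K\ge N_0\ge\dots\ge N_k\ge1$, some $l$ has $N_{l-1}\le2N_l$. Choose $j\in[k]$ with $2N_{l-1}\le2^j<4N_{l-1}$. Consider the event that a set $S$ drawn for $(l,j)$ contains exactly one coordinate that is at least $\theta_{l-1}$, and that this coordinate is at least $\theta_l$. Its probability is
\[
N_l\,2^{-j}(1-2^{-j})^{N_{l-1}-1}\ge1/16.
\]
On this event the factor for $S$ is at most $K\xi$ in absolute value at $p_m$, so $|Q(p_m)|\le K^D\xi\le e^{-\Gamma}$. All $16k$ sets fail with probability at most $e^{-k}<1/K$. A union bound over $m$ shows that (iii) holds for some choice of the sets.
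\end{proof}

\paragraph{The filter.} With $\Gamma_0=O(\ell^4)$ as in Lemma \ref{lem:or} and a large constant $C_4$, set
\[
\Psi_{\rm in}=2\Gamma_0+4\ell,\qquad\Psi_{\rm out}=C_4\,\ell\,\Psi_{\rm in},\qquad\Gamma=3\ell(\Gamma_0+36\Psi_{\rm out}+\ell)+2.
\]
For this $\Gamma$, let $D_1=\ell^{O(1)}$ bound the degree and the logarithm of the mass of $u\mapsto Q(1-u)$. This bound does not depend on the points $p_m$. Put $\Gamma'=4D_1+2\Gamma+10\ell$. Let $R\in[2,H]$ be a power of two, to be chosen. Use the surrogate $\chi$ with parameters $(H\Gamma',\Gamma',R)$ in place of $(T,\Gamma,R)$. The additive term in \eqref{eq:comp} is then $1/H$.

Fix $\tau$, take the coins of Lemma \ref{lem:bit}, and define
\[
u_i(m)=\exp\Big(-\frac{H\chi(y_i(m),y_i(o))}{3C_1(\Psi_{\rm in}+1)}\Big),\qquad p_m=\big(1-u_i(m)\big)_{i=1}^K.
\]
By Lemma \ref{lem:bit} and \eqref{eq:comp}, $\Psi_m\le\Psi_{\rm in}$ implies $p_m\in[0,1/3]^K$. Likewise, $\Psi_m>\Psi_{\rm out}$ implies $p_m(m)\ge2/3$ when $C_4$ is large. Let $Q$ be the polynomial of Lemma \ref{lem:or} for these points, and put
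\[
v_m(\tau)=Q(p_m)\cdot\mathbf 1\{\Psi_m(\tau)\le\Psi_{\rm out}\}.
\]
By (iii), $v_m(\tau)$ is within $e^{-\Gamma}$ of $Q(p_m)$. Apply Proposition \ref{prop:damp} to each $u_i$, and then the product and combination rules. This shows that $v(\tau)$ is estimable with length $\ell^{O(1)}(H/R+R)$ and weight $W=\exp(\ell^{O(1)}R)$. The error is at most $e^{-\Gamma}+2D_1e^{D_1-\Gamma'/2}\le2e^{-\Gamma}$.

Take $R$ to be $r$ times a large fixed power of $\ell$, rounded up to a power of two. For large $C_*$, the hypotheses with $\kappa=r\ell^{C_*}$ imply that $R\le H$, that the length is at most $L-\Gamma-2$, and that $W\cdot\TV_L\le e^{-\Gamma}$.

\paragraph{Continuation.} Let $F(\zeta)=\sum_{\tau\in\Omega_o}g(\tau)\sum_m\lambda_mP_m^\zeta(\tau)v_m(\tau)$. By \eqref{eq:h3} with $H$ in place of $R$, we have $|F|\le4e^{\Gamma_0-\Gamma}$ on $[0,1/H]$. By \eqref{eq:h2}, $|F|\le e^{\Gamma_0+36\Psi_{\rm out}}$ on $|\zeta|\le3$. Since $\log_2(8H)\le3\ell$, Lemma \ref{lem:small}(b) gives
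\[
|F(1)|\le e^{\Gamma_0+36\Psi_{\rm out}}\,(4e^{-\Gamma})^{1/(3\ell)}\le e^{-\ell}.
\]
Finally, $|1-v_m|\le e^{-\Gamma}$ when $\Psi_m\le\Psi_{\rm in}$, and $|1-v_m|\le2e^{\Gamma_0}$ always. By \eqref{eq:h1},
\[
|\mE_o-F(1)|\le e^{-\Gamma}+2e^{\Gamma_0-\Psi_{\rm in}/2}\le e^{-\ell}.
\]
Hence $\mE_o\le2e^{-\ell}$. This completes the proof of Theorem \ref{thm:extra}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{Parameters.} Fix a small constant $c_1$, and take $C$ large in terms of $c_1$. Let $d$ be the largest multiple of $4$ that is at most $\min\{\log M/\log r,\ c_1^2H\}$. Put
\[
n=\Big\lfloor\frac H{10d}\Big\rfloor,\qquad k=\Big\lfloor c_1\min\big\{r,\sqrt{H/d}\big\}\Big\rfloor,\qquad\Delta=\frac{10^5k}n.
\]
Then $n\ge H/(20d)$, $1\le k\le r-1$ and $k\Delta\le1/4$. Choose an integer $b$ with $100H\le2^b<200H$. The hypotheses give $b\le d/4$.

There are matrices $G_1\in\mathbb F_2^{d\times d/4}$ and $G_2\in\mathbb F_2^{d\times b}$ such that:
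\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $G_1u+G_2j$ has Hamming weight above $d/100$ for all $(u,j)\ne0$;
\item every nonzero $S\in\mathbb F_2^d$ with $S^\top G_1=0$ has weight above $d/100$.
\end{enumerate}
Indeed, at most $2^{0.09d}$ vectors have weight at most $d/100$. So uniformly random matrices fail with probability at most $2^{0.09d}(2^{-d/2}+2^{-d/4})<1$.

\paragraph{The instances.} There are $d$ probe arms, and $2^b$ prize arms indexed by $\mathbb F_2^b$. Let $\nu$ be the law of a vector $x$ of $d$ independent $\mathrm{Bin}(k,1/2)$ variables. Then $x\bmod2$ is uniform. Let $\nu_j$ be $\nu$ conditioned on $x\bmod2\in G_2j+\operatorname{range}(G_1)$.

For $\sigma\in\mathbb F_2^b$, the instance $\mB_\sigma$ draws $j$ uniformly and then $x\sim\nu_j$. Probe $i$ has mean $x_i\Delta\le1/4$. Prize arm $j+\sigma$ always pays $1$, and the other prize arms pay $0$. By (i), $x$ determines $j$. So there are at most $(k+1)^d\le r^d\le M$ contexts, and at most $201H$ actions.

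\paragraph{Long episodes find the prize.} Pull each probe $n$ times and round its empirical mean to the nearest multiple of $\Delta$. By Chebyshev's inequality, each $x_i$ is wrong with probability at most $4k/(n\Delta)=4\cdot10^{-5}$. By Markov's inequality, fewer than $d/200$ coordinates are wrong with probability at least $0.99$. In that case (i) lets us decode $j$. A policy that knows $\sigma$ then pulls the paying arm for the remaining steps, of which there are at least $0.9H$. Hence $V^\star\ge0.89H$ in every $\mB_\sigma$.

Now fix any policy, and let $\sigma$ be uniform. The paying arm is then uniform and independent of $x$. The policy ever pulls it with probability at most $H/2^b\le0.01$. So its value, averaged over $\sigma$, is at most $0.26H$. An $(H/4)$-optimal policy has value at least $0.64H$. By Markov's inequality, a fixed policy is $(H/4)$-optimal for at most a fraction $5/12$ of the shifts $\sigma$.

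\paragraph{Short episodes hide the shift.} Let $\mB_*$ draw $x\sim\nu$ and, independently, a uniform paying arm. In $\mB_\sigma$ the paying arm is also uniform. Conditioned on that arm, $x\sim\nu_j$ for some $j$. Fix the paying arm and a decision tree of depth $L$, and let $f(p)$ be its mean when the probe means are $p\in[0,1]^d$. Expanding the indicator of the coset in characters gives
\[
\Exs_{\nu_j}f(\Delta x)-\Exs_\nu f(\Delta x)=\sum_{S\ne0,\ S^\top G_1=0}\pm\,\Exs_\nu\big[(-1)^{S\cdot x}f(\Delta x)\big].
\]
Fix such an $S$, and let $s>d/100$ be its weight. Up to sign, its term is $2^{-ks}$ times an average of mixed finite differences of $f$. These have step $\Delta$ and order $k$ in each coordinate of $S$. So the term is at most $(\Delta/2)^{ks}\sup|\partial f|$ in absolute value, where $\partial=\prod_{i\in S}\partial_i^k$.

The function $f$ is a sum over leaves of a label in $[-1,1]$ times a product of $L$ one-step probabilities. Applying $\partial$ to one product gives $(k!)^s$ times a signed sum over certain sets $I$ of $ks$ steps, with the factors in $I$ removed. For a fixed $I$, the remaining products sum over all leaves to at most $2^{ks}$. Therefore
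\[
|\partial f|\le(k!)^s\binom L{ks}2^{ks}\le(2eL/s)^{ks},
\]
and $\partial f=0$ if $ks>L$.

We have $eL\Delta/s\le2\cdot10^8\,ek/r\le4^{-100}$ when $c_1$ is small. So each term is at most $4^{-kd}$, and there are at most $2^d$ terms. We conclude that $\TV_L(\mB_\sigma,\mB_*)\le2^{-kd}$, and that $\TV_L(\mB_\sigma,\mB_*)=0$ if $L\le kd/100$.

\paragraph{Conclusion.} Couple the runs of the algorithm on $\mB_\sigma$ and $\mB_*$, one episode at a time. The outputs differ with probability at most $N\cdot\TV_L(\mB_\sigma,\mB_*)$. The output on $\mB_*$ does not depend on $\sigma$. Averaging over $\sigma$ gives
\[
\tfrac23\le\tfrac5{12}+N\max_\sigma\TV_L(\mB_\sigma,\mB_*).
\]
So $N\ge2^{kd}/4$, and no algorithm exists if $L\le kd/100$.

Let $c_2=(c_1/200)^2$. If $L^2\le c_2Hd$, then $r\ge\sqrt{H/d}$. Hence $kd/100\ge c_1\sqrt{Hd}/200\ge L$, and no algorithm exists. This case always occurs when $c_1^2H\le\log M/\log r$, because then $d\ge c_1^2H/2$ while $L\le H/C$.

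We may therefore assume that $d\ge\log M/(2\log r)$, which proves the second claim of the theorem. Finally, if $L^2>c_2Hd$, then $\sqrt{H/d}\ge\sqrt{c_2}\,r$. So $k=\Omega(r)$, and $N\ge2^{kd}/4\ge M^{cr/\log r}$. \qed

\end{document}
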